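# ON THE LASSERRE HIERARCHY FOR STRONGLY CONVEX POLYNOMIALS: UNIVERSALITY, AND UNDECIDABILITY OVER UNBOUNDED POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk and Laurent [*SIAM J. Optim.* **21**, 824–832, 2011] proved that the Lasserre hierarchy converges finitely for convex problems that satisfy Slater, Archimedean and Hessian conditions, and asked how many steps it needs. We show that convex objectives can simulate arbitrary ones. Membership in any quadratic module with strictly feasible generators reduces to finite convergence for a strongly convex objective with additional unconstrained variables. Consequently, finite convergence is undecidable for strongly convex polynomials of fixed degree over a fixed unbounded polyhedron. It is also undecidable over a fixed cube, for objectives that are convex on any prescribed larger cube. Under all the conditions of de Klerk and Laurent, it is undecidable whether the number of steps stays bounded along a one-parameter family. These restrictions are needed: finite convergence of a single problem is decidable if the data are convex on the whole space and the module is Archimedean. Finally, for strongly convex objectives of growing degree on the unit ball, the hierarchy can require semidefinite programs of superpolynomial size to reach a fixed accuracy.

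**Key words.** convex polynomial optimization, Lasserre hierarchy, sums of squares, finite convergence, undecidability

**AMS subject classifications.** 90C22, 90C23, 90C25, 90C60, 03D35

## 1. Polynomial optimization and the rank of the Lasserre hierarchy

Given $p_0,\dots,p_m\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$, we study the problem

$$p_{\min}=\min\{p_0(x): x\in\mathcal F\},\qquad \mathcal F=\{x\in\mathbb R^n: p_i(x)\ge0\ (i=1,\dots,m)\}.\tag{1.1}$$

Write $\Sigma^2$ for the sums of squares of polynomials. The quadratic module $\mathcal M=\mathcal M(p_1,\dots,p_m)$ consists of the sums $\sigma_0+\sum_i\sigma_ip_i$ with all $\sigma_i\in\Sigma^2$. Requiring each summand to have degree at most $2t$ gives the truncation $\mathcal M_t$. The hierarchy of Lasserre [14] is

$$\rho_t=\sup\{\lambda: p_0-\lambda\in\mathcal M_t\}.$$

Its *rank* is the least $t$ with $p_0-p_{\min}\in\mathcal M_t$, or $\infty$ if there is none. *Finite convergence* means finite rank. If the constraints are strictly feasible, the rank is the least $t$ with $\rho_t=p_{\min}$, by Lemma 2.1 below.

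The module is *Archimedean* if it contains $R^2-\|x\|^2$ for some $R$. It then contains every polynomial that is positive on $\mathcal F$, by Putinar's theorem [19]. A bound $|x_i|\le R$ always stands for the two linear constraints $1\pm x_i/R\ge0$. Such bounds on all variables give an Archimedean module, since

$$2(1-x_i^2)=(1+x_i)^2(1-x_i)+(1-x_i)^2(1+x_i).$$

### 1.1. Convex problems

Improving on Lasserre [15], de Klerk and Laurent [4] proved finite convergence under the following conditions.

**ASSUMPTION 1.**

1. *The polynomials $p_0,-p_1,\dots,-p_m$ are convex on $\mathbb R^n$.*
2. *Some feasible point satisfies all nonlinear constraints strictly.*
3. *$\mathcal M$ is Archimedean.*
4. *The Hessian of $p_0$ is positive definite at the minimizer.*

They also showed that the rank has no bound in terms of the input size in the real number model. That size consists of $n$, $m$, the degree $d$, and the number $L$ of nonzero coefficients. Their proof uses Blekherman's convex forms that are not sums of squares [2], of which Saunderson [21] later gave an explicit example. They left open whether convexity yields error bounds that make the hierarchy competitive with the ellipsoid method.

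Later positive results treat noncompact convex problems by adding a level set constraint [12], objectives that are convex on the feasible set [7], and nonconvex Archimedean problems under the classical optimality conditions [18]. Huang [11] bounds the rank in the last case in terms of conditioning parameters. Vargas [25] proved that deciding finite convergence is NP-hard, using nonconvex quadratic programs. Membership in quadratic modules was studied by Augustin [1], mainly in one variable.

### 1.2. Our results

Our main result, Theorem 3.1, turns an arbitrary polynomial $f$ into a strongly convex objective. The rank of the new problem equals the least $t$ with $f\in\mathcal M_t$, up to an additive constant that depends only on the degree of $f$. We deduce that three questions about convex problems are undecidable (Theorem 4.3). The table includes the decidable case that delimits them (Theorem 4.4).

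| Setting | Question | Status |
|---|---|---|
| Strongly convex objective, fixed unbounded polyhedron | Is the rank finite? | undecidable |
| Fixed cube, objective convex on a larger cube | Is the rank finite? | undecidable |
| One-parameter family satisfying Assumption 1 | Is the rank bounded? | undecidable |
| Parts 1 and 3 of Assumption 1 | Is the rank finite? | decidable |

Theorem 4.5 shows that no error bound can make the hierarchy a polynomial-size method under Assumption 1, when the degree is part of the input.

## 2. A square that is nearly constant on the sphere

We begin with two standard facts.

**LEMMA 2.1.** *Let $q_j\to q$ and $g_{ij}\to g_i$ $(i=1,\dots,m)$ be convergent sequences of polynomials of bounded degree, with all $g_i$ positive at a common point. If $q_j\in\mathcal M_t(g_{1j},\dots,g_{mj})$ for all $j$, then $q\in\mathcal M_t(g_1,\dots,g_m)$.*

*Proof.* For large $j$, the $g_{ij}$ have a uniform positive lower bound on a small ball. The multipliers in the representations of $q_j$ are therefore uniformly bounded on that ball. They have degree at most $2t$, so a subsequence converges. The limits are sums of squares, because the cone of sums of squares of bounded degree is closed. $\square$

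The next lemma is a version of Blekherman's observation [2] that forms which are nearly constant on the sphere are convex.

**LEMMA 2.2.** *Let $\Phi$ be a form of even degree $D$ with $|\Phi-1|\le1/(2D)$ on the unit sphere. Then*

$$\nabla^2\Phi(y)\succeq\tfrac D2\|y\|^{D-2}I,\qquad\|\nabla\Phi(y)\|\le2D\|y\|^{D-1}.$$

*Proof.* By Kellogg's inequality [13], a form $e$ of degree $D$ satisfies $\max\|\nabla e\|\le D\max|e|$, both maxima being over the unit sphere. This gives the second claim. Applying it twice to $e=\Phi-\|y\|^D$ bounds the norm of $\nabla^2e$ by $D/2$ on the sphere, where $\nabla^2\|y\|^D\succeq DI$. $\square$

We also need the lower bound of Grigoriev [8] and Schoenebeck [23] for parity equations. Choose independently and uniformly $8N$ equations

$$w_aw_bw_cw_d=\beta,\qquad\beta\in\{-1,1\},\tag{2.1}$$

each involving four distinct variables among $w_1,\dots,w_N$.

**THEOREM 2.3** ([8, 23]). *There is a constant $\alpha\in(0,1]$ such that, with probability tending to one, some linear functional $E_0$ on the polynomials of degree at most $\alpha N$ satisfies*

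$$E_0(1)=1,\quad E_0(q^2)\ge0,\quad E_0((w_i^2-1)q)=0,\quad E_0((w_aw_bw_cw_d-\beta)q)=0$$

*for all $i$, all chosen equations, and all $q$ for which the argument has degree at most $\alpha N$.*

Harrow, Natarajan and Wu [9] transferred such bounds to optimization over spheres. We add a Chebyshev amplification step. It produces a square that is almost one on the sphere, but that a positive functional of much higher degree treats as zero.

**PROPOSITION 2.4.** *For all large $N$ there exist a form $S\in\mathbb Q[w_1,\dots,w_N]$ of degree $k=O(\sqrt N\log^2N)$, with $k\ge 8$, and a linear functional $E$ on the polynomials of degree at most $\alpha N$, such that:*

1. *$S$ is a square, and $|S-1|\le N^{-2}$ on the unit sphere;*
2. *$E(1)=1$, $E(q^2)\ge0$, $E(\|w\|^2q)=E(q)$ and $E(Sq)=0$, whenever the arguments have degree at most $\alpha N$.*

*Proof.* Put $\Delta=\lceil\log N\rceil$. With probability tending to one, the system (2.1) has two further properties.

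- Every sign vector violates at least $2N$ equations. By Hoeffding's inequality, this fails with probability at most $2^Ne^{-N}$.
- Every variable occurs in at most $\Delta$ equations. This fails with probability at most $N(32e/\Delta)^\Delta$.

Fix a system with these properties that admits a functional $E_0$. Summing over its equations, define the quartic form

$$s(w)=\sum\Big[(w_aw_b-\beta w_cw_d)^2+\sum_{i\in\{a,b,c,d\}}\big(w_i^2-\|w\|^2/N\big)^2\Big].$$

Let $\|w\|^2=N$, and consider an equation violated by the sign vector of $w$, where zero counts as positive. If one of its variables has $w_i^2\le1/2$, its bracket is at least $1/4$. Otherwise $w_aw_b$ and $\beta w_cw_d$ have opposite signs and absolute values at least $1/2$, so its bracket is at least $1$. Thus $s(w)\ge N/2$. In the other direction,

$$s(w)\le\Delta\sum_i(2w_i^4+1)\le3\Delta N^2.$$

Hence $\tilde s=s/(3\Delta)$ takes values in $[\gamma,1]$ on the unit sphere, where $\gamma=1/(6\Delta N)$.

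Let $T_M$ be the Chebyshev polynomial of degree $M=\lceil\sqrt N\log^2N\rceil$, and set

$$\phi(\tau)=1-\frac{T_M(1+\gamma-\tau)}{T_M(1+\gamma)},\qquad S=\Big(\|w\|^{4M}\phi\big(\tilde s/\|w\|^4\big)\Big)^2.$$

Then $S$ is the square of a form and has degree $k=8M$. It is divisible by $s$, since $\phi(0)=0$. On $[\gamma,1]$ we have

$$|\phi-1|\le 1/T_M(1+\gamma)\le2(1+\sqrt{2\gamma})^{-M}.$$

As $M\sqrt\gamma/\log N\to\infty$, part 1 follows.

Each $w_i^2-\|w\|^2/N$ is a linear combination of the polynomials $w_j^2-1$. Also,

$$(w_aw_b-\beta w_cw_d)^2=(w_a^2w_b^2-1)+(w_c^2w_d^2-1)-2\beta(w_aw_bw_cw_d-\beta).$$

Therefore $E_0(sq)=0$ whenever $\deg(sq)\le\alpha N$. The functional $E(q)=E_0(q(w/\sqrt N))$ satisfies part 2. $\square$

## 3. Simulation by convex objectives

Throughout this section, $x=(x_1,\dots,x_\ell)$, and $g_1,\dots,g_m\in\mathbb R[x]$ satisfy $g_i(0)>0$. We put $g_0=1$. For $f\in\mathbb R[x]$, let

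$$r(f)=\inf\{t:f\in\mathcal M_t(g_1,\dots,g_m)\}\in\mathbb N\cup\{\infty\}.$$

Fix $J\ge1$ and assume $\deg f\le2J$. Choose $N\ge4$ so large that Proposition 2.4 applies and

$$2K:=k+2J\le\alpha N.$$

The numbers $N,k,K$ and the form $S$ depend only on $J$.

### 3.1. The strongly convex case

Let $\nu=1+\|x\|^2$, and let $\|f\|_1$ be the sum of the absolute values of the coefficients of $f$. We perturb the binomial expansion of $(\|w\|^2+\nu)^K$ as follows:

$$P_f(x,w)=S(w)\sum_{j=0}^{J}\binom Kj\|w\|^{2(J-j)}\nu^j+\sum_{j=J+1}^{K}\binom Kj\|w\|^{2(K-j)}\nu^j+\varepsilon\|w\|^kf(x),\tag{3.1}$$

where $\varepsilon=1/(8K(1+\|f\|_1))$. Consider the problems

$$\min\{P_f(x,w): g_i(x)\ge0\ (i=1,\dots,m)\},\tag{3.2}$$

$$\min\{P_f(x,w): g_i(x)\ge0\ (i=1,\dots,m),\ |w_j|\le R\ (j=1,\dots,N)\}.\tag{3.3}$$

**THEOREM 3.1.** *We have $\nabla^2P_f\succeq KI$ on $\mathbb R^{\ell+N}$. The unique global minimizer of $P_f$ is the origin, with value $1$. Moreover:*

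1. *The rank of (3.2) lies between $r(f)$ and $r(f)+K$. If $r(f)=\infty$, then $\rho_t=-\infty$ for all $t$.*
2. *The supremum of the ranks of (3.3) over $R=1,2,\dots$ lies between $r(f)$ and $r(f)+K$.*

*Proof.* Homogenize $P_f$ to degree $2K$ with a variable $x_0$, and put $y=(x_0,x,w)$. Replacing $S$ by $\|w\|^k$ and $f$ by $0$ would give $\|y\|^{2K}$. On the unit sphere, the homogenization therefore differs from $1$ by at most

$$N^{-2}+\varepsilon\|f\|_1\le\frac1{4K}.$$

Lemma 2.2, restricted to $x_0=1$, gives $\nabla^2P_f\succeq KI$. From (3.1), $P_f(0)=1$ and $\nabla P_f(0)=0$.

The polynomial $P_f-1-\varepsilon\|w\|^kf$ is a sum of squares of degree at most $2K$. Indeed, $S$, $\nu$, $\|w\|^2$ and $\nu^K-1$ are all sums of squares. This proves both upper bounds.

For the lower bounds, suppose that for some real $\lambda$,

$$P_f-\lambda=\sum_{i=0}^m\sigma_i(x,w)g_i(x),\qquad\sigma_i\in\Sigma^2,\quad\deg(\sigma_ig_i)\le2t.\tag{3.4}$$

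We show that $r(f)\le t$.

First, every $\sigma_i$ has degree at most $2K$ in $w$. Otherwise, let $D>2K$ be the largest degree in $w$ that occurs, and let $\sigma_i'$ be the part of $\sigma_i$ of degree $D$ in $w$. The $\sigma_i'$ are sums of squares, and $\sum_i\sigma_i'g_i=0$. All $g_i$ are positive near the origin, so all $\sigma_i'$ vanish, a contradiction.

For $\tau>0$, define $E_\tau(q)=E(q(x,\tau w))$, where $E$ acts on $w$ only. If $q=\sum_{|\mu|\le K}q_\mu(x)w^\mu$, then

$$E_\tau(q^2)=\sum_{\mu,\mu'}\tau^{|\mu|+|\mu'|}E(w^{\mu+\mu'})\,q_\mu q_{\mu'}.$$

The matrix $(E(w^{\mu+\mu'}))$ is positive semidefinite. Hence $E_\tau(q^2)$ is a sum of squares in $x$ of degree at most $2\deg q$.

Apply $E_\tau$ to (3.4). It annihilates the first sum in (3.1), so

$$\varepsilon\tau^kf+\sum_{j=J+1}^K\binom Kj\tau^{2(K-j)}\nu^j-\lambda\ \in\ \mathcal M_t(g_1,\dots,g_m).$$

For $j>J$ we have $2(K-j)\le k-2$. Divide by $\varepsilon\tau^k$ and let $\tau\to\infty$. Lemma 2.1 gives $f\in\mathcal M_t(g_1,\dots,g_m)$, which proves part 1.

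Finally, suppose that (3.3) has rank at most $t$ for all $R$. The constraints $1\pm w_j/R$ tend to $1$ as $R\to\infty$. Lemma 2.1 then yields (3.4) with $\lambda=1$, and so $r(f)\le t$. $\square$

**REMARK 3.1.** The Hessian of $P_f$ at its minimizer is $2KI$ for every $f$, and no constraint is active there. If the $g_i$ are concave and generate an Archimedean module, then (3.3) satisfies all of Assumption 1, and (3.2) satisfies all but part 3.

### 3.2. The compact case

We can keep the feasible set compact if convexity is required only in a bounded region.

**THEOREM 3.2.** *Suppose $f\ge0$ on $\{x:g_1(x),\dots,g_m(x)\ge0\}$, and let $B\ge1$ be an integer. Put $\delta=1/(64kB^2)$. For all sufficiently small $\varepsilon>0$, the polynomial*

$$\widetilde P_f(x,w)=S(w)(1+\delta\|x\|^2)+\varepsilon\|w\|^kf(x)$$

*is convex on $\{\|x\|\le B\}\times\mathbb R^N$. The problem*

$$\min\{\widetilde P_f(x,w):g_i(x)\ge0\ (i=1,\dots,m),\ |w_j|\le1\ (j=1,\dots,N)\}$$

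*has optimal value $0$, and its rank lies between $r(f)$ and $r(f)+K$.*

*Proof.* Let $\|w\|=1$ and $\|x\|\le B$. By Lemma 2.2, the second derivative of $S(w)(1+\delta\|x\|^2)$ in the direction $(\xi,\omega)$ is at least

$$\tfrac k2\|\omega\|^2-8k\delta B\|\omega\|\|\xi\|+\delta\|\xi\|^2.$$

This is positive for $(\xi,\omega)\ne0$, because $\delta<1/(32kB^2)$. By compactness, $\nabla^2\widetilde P_f\succ0$ at all these points when $\varepsilon$ is small. Homogeneity in $w$ extends this to all $w\neq0$, and continuity gives $\nabla^2\widetilde P_f\succeq0$ at $w=0$.

The optimal value and the upper bound on the rank are immediate. Now take a representation of $\widetilde P_f$ of order $t$. All constraints are positive near the origin, so the parts of the multipliers of lowest degree in $w$ cannot cancel. Every multiplier therefore vanishes to order at least $k$ in $w$, and its part of degree $k$ is a sum of squares. Comparing parts of degree $k$ gives

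$$\widetilde P_f=\sum_{i=0}^m\sigma_i'g_i,\qquad \deg(\sigma_i'g_i)\le2t,$$

where the $\sigma_i'$ are sums of squares, homogeneous of degree $k$ in $w$. The contributions of the constraints $1\pm w_j$ are included in $\sigma_0'$. Applying $E$ gives $\varepsilon f\in\mathcal M_t(g_1,\dots,g_m)$. $\square$

## 4. Complexity results

Decidability refers to the Turing model, with rational input.

### 4.1. Encoding Diophantine equations

We first construct the nonconvex polynomials $f$ to which Section 3 will be applied. Encoding a Diophantine equation by a linear differential operator is an old idea; see Denef and Lipshitz [5].

**LEMMA 4.1.** *Fix positive integers $r$ and $d_0$. There are integers $s,d_1$ and an algorithm with the following property. Given $\Pi\in\mathbb Z[\kappa_1,\dots,\kappa_r]$ of degree at most $d_0$, it returns polynomials $h_j\in\mathbb Q[u_1,\dots,u_s]$ of degree at most $d_1$, generating an ideal $\mathcal I\subseteq\mathbb R[u]$ such that:*

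1. *$\mathcal I$ is the vanishing ideal of the image of an analytic map $\psi:\mathbb R^{2r+1}\to\mathbb R^s$, and this image contains $0$;*
2. *$1+u_1/2\in\Sigma^2+\mathcal I$ if and only if $\Pi$ has a zero in $\mathbb Z^r$.*

*Proof.* Let $\mathcal T$ be the ring of real trigonometric polynomials in $\theta_1,\dots,\theta_r$. Put $\mathcal B=\mathcal T[y_1,\dots,y_r,v]$ and $\mu=2d_0+1$. Since $\Pi(\kappa)\Pi(-\kappa)$ is even, there is an even integer polynomial $Q$ of degree less than $\mu$ with $Q(\mathrm i\kappa)=\Pi(\kappa)\Pi(-\kappa)$. Define

$$\Lambda:\mathcal T[y]\to\mathcal T,\qquad\Lambda b=Q(\partial_y)\big[b(\theta-y,y)\big]_{y=0}.$$

This map annihilates all multiples of $y_j^\mu$. It multiplies $e^{\mathrm i\kappa\cdot\theta}$ by $\Pi(\kappa)\Pi(-\kappa)$.

Write $e_\mu(\tau)=\sum_{j<\mu}\tau^j/j!$. Define real elements $c_j,s_j\in\mathcal B$ by $c_j+\mathrm is_j=e^{\mathrm i\theta_j}e_\mu(\mathrm iy_j)$, and let $\mathcal A_0$ be the $\mathbb R$-algebra they generate. For $a\in\mathcal A_0$, the difference $a(\theta-y,y)-a(\theta,0)$ vanishes to order $\mu$ at $y=0$, as one checks on the generators. Thus

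$$\Lambda(ab)=a(\theta,0)\Lambda b\qquad(a\in\mathcal A_0).\tag{4.1}$$

Let $U$ be the space of $q\in\mathbb R[y]$ with $\Lambda q=0$ and degree less than $\mu$ in each variable. Let $\mathcal J$ be the ideal of $\mathcal B$ generated by $\Gamma=\{y_1^\mu,\dots,y_r^\mu,v^2\}$. Then

$$\mathcal A=\mathcal A_0+v\,\mathrm{span}(\mathcal A_0U)+\mathcal J$$

is a subalgebra of $\mathcal B$. We claim that $v^2$ is a sum of squares in $\mathcal A$ exactly when $\Pi$ has an integer zero.

Suppose $v^2=\sum_i a_i^2$ with $a_i\in\mathcal A$. Then $|a_i|\le|v|$ everywhere, so $a_i=vb_i$ with $b_i\in\mathcal T$. Comparing coefficients of $v$ and using (4.1) gives $\Lambda b_i=0$. Some $b_i$ has a nonzero Fourier coefficient, say at $\kappa$. Then $\Pi(\kappa)\Pi(-\kappa)=0$.

Conversely, suppose $\Pi(\kappa)=0$. The polynomial $q=\prod_je_\mu(-\mathrm i\kappa_jy_j)$ has $\Lambda q=Q(-\mathrm i\kappa)=0$, so its real and imaginary parts lie in $U$. Taking the sign of $\kappa_j$ in the $j$th factor, we have

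$$e^{\mathrm i\kappa\cdot\theta}\equiv q\prod_j(c_j\pm\mathrm is_j)^{|\kappa_j|}\pmod{y_1^\mu,\dots,y_r^\mu}.$$

Hence $v\cos(\kappa\cdot\theta)$ and $v\sin(\kappa\cdot\theta)$ belong to $\mathcal A$. Their squares sum to $v^2$, which proves the claim.

Next, $\mathcal A$ is generated by the following elements:

- the $c_j$ and $s_j$;
- the products $vq$, for $q$ in a rational spanning list of $U$ of length $\mu^r$;
- the products $\gamma\,y^av^b\chi$, where $\gamma\in\Gamma$, all $a_j<\mu$, $b\le1$, and $\chi$ is $1$ or one of the $\cos\theta_j,\sin\theta_j$.

To see this, let $\mathcal A'$ be the algebra they generate. Since

$$e^{\mathrm i\theta_j}-(c_j+\mathrm is_j)e_\mu(-\mathrm iy_j)\in y_j^\mu e^{\mathrm i\theta_j}\,\mathbb C[y_j],$$

the ring $\mathcal A'[y,v]$ contains every $\cos\theta_j$ and $\sin\theta_j$, and so equals $\mathcal B$. As $\Gamma\subseteq\mathcal A'$, the listed monomials $y^av^b$ span $\mathcal B$ over $\mathcal A'$. Thus $\gamma\mathcal B\subseteq\mathcal A'$ for all $\gamma\in\Gamma$, and $\mathcal A'=\mathcal A$.

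List the generators as a vector $\psi_0(\theta,y,v)$ with first entry $v^2$, and put $\psi=2(\psi_0-\psi_0(0,0,1))$. Let $\mathcal I$ be the ideal of relations among the entries of $\psi$. Then $\mathbb R[u]/\mathcal I\cong\mathcal A$, and $1+u_1/2$ corresponds to $v^2$.

The entries of $\psi$ are rational polynomials in $\cos\theta_j,\sin\theta_j,y_j,v$. Their number depends only on $r,d_0$, and their degrees are bounded in terms of $r,d_0$. Gröbner basis elimination therefore computes generators of $\mathcal I$ whose degrees are bounded in terms of $r,d_0$ [6]. $\square$

Put $\ell=s+1$, $x=(u,x_\ell)$, $z=(1-x_\ell)/2$ and $F=1+u_1/2$. Define

$$f_\Pi=\sum_jh_j(u)^2+zF(u).$$

On the cube $[-1,1]^\ell$ we have $0\le z\le1$ and $F\ge1/2$, so $f_\Pi\ge0$ there.

**PROPOSITION 4.2.** *The polynomial $f_\Pi$ lies in $\mathcal M(1\pm x_1,\dots,1\pm x_\ell)$ if and only if $\Pi$ has an integer zero.*

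*Proof.* Suppose $f_\Pi=z\sigma+\sum_i\tilde g_iq_i^2$, where $\sigma\in\Sigma^2$ and each $\tilde g_i$ is either $1$ or a constraint other than $1-x_\ell$. The $\tilde g_i$ are positive near $(u,z)=(0,0)$. Hence $q_i(\psi,0)$, with $q_i$ written in the coordinates $(u,z)$, vanishes on a nonempty open set. By analyticity, $q_i(u,0)\in\mathcal I$. Differentiating in $z$ at $z=0$ gives $F\in\sigma(u,0)+\mathcal I$. By Lemma 4.1, $\Pi$ has an integer zero.

Conversely, let $F=\sigma+2\sum_ja_jh_j$ with $\sigma\in\Sigma^2$ and $a_j\in\mathbb R[u]$. With $\varphi=(1-z)^{2T}$, we have

$$f_\Pi=\sum_j(h_j+z\varphi a_j)^2+z\varphi\sigma+z^2\Big[F\sum_{i=0}^{2T-1}(1-z)^i-\varphi^2\sum_ja_j^2\Big].$$

On the cube, $0\le\varphi\le1$ and the geometric sum is at least $\max\{1,2T\varphi\}$. The bracket is therefore positive there once $T$ exceeds the maximum of $\sum_ja_j^2$. It then belongs to the module by Putinar's theorem. $\square$

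### 4.2. Undecidability for convex problems

**THEOREM 4.3.** *There are fixed integers $\ell<n$ and $d$ for which each of the following questions is undecidable. The input is a polynomial $p_0\in\mathbb Z[x_1,\dots,x_n]$ of degree at most $d$.*

1. *Given that $\nabla^2p_0\succeq I$ on $\mathbb R^n$ and $\nabla p_0(0)=0$, does the hierarchy converge finitely for*
$$\min\{p_0(x):|x_i|\le1\ (i\le\ell)\}?$$
2. *Under the same hypotheses, is the rank of*
$$\min\{p_0(x):|x_i|\le1\ (i\le\ell),\ |x_i|\le R\ (i>\ell)\}$$
*bounded over $R=1,2,\dots$? Each of these problems satisfies Assumption 1.*
3. *Fix any integer $B\ge1$. Given that $p_0$ is convex on $[-B,B]^n$, does the hierarchy converge finitely for the minimization of $p_0$ over $[-1,1]^n$?*

*In settings 1 and 3, no computable function of the bit size of $p_0$ bounds the rank of the instances that converge finitely.*

*Proof.* By the negative solution of Hilbert's tenth problem [17], there is an integer polynomial $\Pi(a,\kappa_1,\dots,\kappa_r)$ such that no algorithm decides, given $a\in\mathbb N$, whether $\Pi(a,\cdot)$ has an integer zero. Let $f_a=f_{\Pi(a,\cdot)}$. These polynomials are computable from $a$. They have a fixed number $\ell$ of variables, and degree at most $2J$ for a fixed $J$. For the constraints $1\pm x_i$, Proposition 4.2 shows that $r(f_a)<\infty$ exactly when $\Pi(a,\cdot)$ has an integer zero.

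Fix $N$, $K$ and $S$ for this $J$, and put $n=\ell+N$ and $d=2K$. For parts 1 and 2, take $P_{f_a}$, clear denominators, and apply Theorem 3.1.

For part 3, apply Theorem 3.2 with radius $B\ell$, and clear denominators. A rational $\varepsilon>0$ that makes $\widetilde P_{f_a}$ convex in the required region can be found by Tarski's decision procedure. The proof of the rank estimate is valid for every $\varepsilon>0$.

Tarski's procedure also decides membership in $\mathcal M_t$ for any given $t$. A computable bound on the finite ranks would therefore decide questions 1 and 3. $\square$

**REMARK 4.1.** The optimization problems in setting 1 are easy: the minimizer is the origin. More generally, convex polynomials can be minimized over arbitrary rational polyhedra to accuracy $\epsilon$, in time polynomial in the bit size and $\log(1/\epsilon)$ [24]. The difficulty lies entirely in the certificates.

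### 4.3. The decidable case

Setting 1 gives up compactness, and setting 3 gives up convexity far from the feasible set. One cannot retain both global convexity and the Archimedean condition. The proof below adapts Scheiderer's local-global method [22] (see also [16, Chapter 9]) to convex data.

**THEOREM 4.4.** *Suppose that (1.1) is feasible and satisfies parts 1 and 3 of Assumption 1. Let $f=p_0-p_{\min}$, and let $\mathfrak m_a$ be the ideal of a point $a$. Then $f\in\mathcal M$ if and only if*

$$f\in\mathcal M+\mathfrak m_a^j\quad\text{for all }a\in\mathbb R^n\text{ and }j\ge1.\tag{4.2}$$

*Finite convergence is decidable for such problems with rational data.*

*Proof.* Necessity is clear, so assume (4.2).

*Step 1: reduction to one minimizer.* Translate so that $0$ is in the relative interior of the set of minimizers, and let $W$ be the span of that set. The polynomial $f$ and the constraints active at $0$ vanish on the set of minimizers, the latter by concavity. Hence they vanish on $W$. A convex function on $\mathbb R^n$ that is constant on a line is constant on all parallel lines [20, §8]. These polynomials therefore depend only on the component $u\in W^\perp$.

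Let $\mathcal G\subseteq\mathbb R[u]$ consist of $-f$ and the active constraints. The system $g\ge0$ $(g\in\mathcal G)$ has only the solution $u=0$. Indeed, a small positive multiple of any other solution would be a minimizer outside $W$.

Let $\mathcal M'\subseteq\mathbb R[u]$ be the quadratic module generated by the active constraints and $R^2-\|u\|^2$, with $R$ so large that $\mathcal M'\subseteq\mathcal M$. Then $f\ge0$ on its feasible set $\mathcal F'$. Let $\mathfrak m$ be the ideal of $u=0$. The restriction to $W^\perp$ of an inactive constraint is positive at $0$, and so is a square modulo $\mathfrak m^j$. Restricting (4.2) to $W^\perp$ thus gives $f\in\mathcal M'+\mathfrak m^j$ for all $j$.

*Step 2: the module $\mathcal Q=\mathcal M'+(f^2)$ contains a power of $\mathfrak m$.* Let $\mathfrak p$ be a minimal prime over the ideal $\mathcal Q\cap-\mathcal Q$. It suffices to show that $\mathfrak p=\mathfrak m$. By [16, Proposition 2.1.7],

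$$q_1,q_2\in\mathcal Q,\quad q_1+q_2\in\mathfrak p\quad\Longrightarrow\quad q_1,q_2\in\mathfrak p.\tag{4.3}$$

In particular $\mathfrak p$ is real, so it is the vanishing ideal of its nonempty real zero set $V$ [3, §4.1]. Also $f\in\mathfrak p$, so $\mathcal G\subseteq\mathcal Q+\mathfrak p$.

Let $H$ be the affine hull of $V$, and let $\mathcal G'$ consist of the members of $\mathcal G$ that do not vanish identically on $H$. We claim that they are all positive at some common point of $H$. Otherwise, by [20, Theorem 21.1], there are $\lambda_g\ge0$, not all zero, such that

$$c=-\sum_{g\in\mathcal G'}\lambda_gg\ge0\quad\text{on }H.$$

By Artin's theorem for $V$ [3, §6.1], we have $b^2c\in\Sigma^2+\mathfrak p$ for some $b\notin\mathfrak p$. Now (4.3) gives $g\in\mathfrak p$ whenever $\lambda_g>0$. So $c$ vanishes on $V$. Being a nonnegative convex polynomial on $H$, it vanishes on the convex hull of $V$, and hence on $H$. Each $g$ with $\lambda_g>0$ is then both concave and convex on $H$. It vanishes on $V$, and therefore on $H$. This contradiction proves the claim.

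The solution set of the system in Step 1 thus contains a nonempty open subset of $H$. Hence $H=\{0\}$ and $\mathfrak p=\mathfrak m$.

*Step 3: removing $f^2$.* Steps 1 and 2 give $f\in\mathcal M'+(f^2)$. Since $\mathcal M'$ is Archimedean, $f+\lambda f^2\in\mathcal M'$ for some $\lambda>0$. Choose $C>\max_{\mathcal F'}f$ and an integer $T>C\lambda/2$, and put $\varphi=(1-f/C)^{2T}$. Then

$$f=\varphi\,(f+\lambda f^2)+f^2\Big[\frac1C\sum_{i=0}^{2T-1}(1-f/C)^i-\lambda\varphi\Big].$$

On $\mathcal F'$ the bracket is at least $(2T/C-\lambda)\varphi>0$. Putinar's theorem gives $f\in\mathcal M'\subseteq\mathcal M$.

*The algorithm.* Compute the algebraic number $p_{\min}$. For fixed $j$, condition (4.2) is a first-order sentence over the reals, since the polynomials being squared can be truncated below degree $j$ at $a$. For $j=1,2,\dots$, test both this sentence and $f\in\mathcal M_j$. Eventually the first test fails or the second succeeds, and either outcome decides whether $f\in\mathcal M$. $\square$

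### 4.4. Fixed accuracy and the ellipsoid method

Under Assumption 1, the ellipsoid method reaches a fixed accuracy in a number of arithmetic operations polynomial in $n,d,L$ and $\log R$ [4, §4.2]. The hierarchy has no such guarantee. For related lower bounds for random nonconvex forms on the sphere, see [10].

**THEOREM 4.5.** *For all large $n$ there is $p_0\in\mathbb Q[x_1,\dots,x_n]$ of degree $O(\sqrt n\log^2n)$, with $\nabla^2p_0\succeq I$ on $\mathbb R^n$, such that $0=p_0(0)\le p_0\le2$ on the unit ball and, for the constraint $1-\|x\|^2\ge0$,*

$$\rho_t\le-\tfrac12\qquad\text{for all }t\le\alpha n/2.$$

*Every relaxation with error less than $1/2$ has size superpolynomial in $(n,m,d,L)$.*

*Proof.* Apply Proposition 2.4 with $N=n$, and let

$$p_0=2S-\|x\|^k+\tfrac12\|x\|^2.$$

The form $2S-\|x\|^k$ is within $2n^{-2}$ of $1$ on the sphere, and is convex by Lemma 2.2. This gives the claims on the Hessian and the range. For $2t\le\alpha n$, the functional $E$ is nonnegative on $\mathcal M_t(1-\|x\|^2)$, whereas $E(p_0)=-1/2$. Hence $\rho_t\le-1/2$.

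We have $L\le(n+1)^k=\exp(O(\sqrt n\log^3n))$. For $t>\alpha n/2$, the relaxation contains a matrix of order $\binom{n+t}{t}\ge2^{\alpha n/2}$. $\square$

## 5. Conclusion and summary

Strongly convex objectives reproduce the certificate degrees of arbitrary polynomials, up to an additive constant depending only on the degree (Theorem 3.1). As a result, finite convergence is undecidable for strongly convex objectives over a fixed unbounded polyhedron, and for objectives that are convex on a neighborhood of a fixed cube. Under Assumption 1, no algorithm recognizes the families in which the rank is unbounded, the phenomenon found in [4]. For a single problem with globally convex data and an Archimedean module, finite convergence is decidable.

We have not computed the constants $n$ and $d$ in Theorem 4.3, and our construction makes them large. We do not know whether that theorem holds for quartic objectives. The procedure in Theorem 4.4 also comes with no running time bound.
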